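# Short Proofs of the Approximation and Consistency Theorems for Bayes Factors in Stone's Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger, Ghosh and Mukhopadhyay (2003) studied the normal one-way layout with known variance, a fixed number of replicates and a growing number of groups. They proved that a one-dimensional Laplace approximation to the Bayes factor is accurate under the multivariate Cauchy prior. We replace their separate arguments for the null and the alternative by one application of dominated convergence. It shows more: the error in the log Bayes factor tends to zero uniformly in the data. We also give a short proof of their consistency theorem, which concerns fully supported scale mixtures of normal priors and alternatives whose average squared mean stays away from zero.

## 1 Introduction

In an example of Stone (1979), BIC selects the wrong model as the number of parameters increases. Berger, Ghosh and Mukhopadhyay (2003), henceforth BGM, showed that the Bayes factor need not share this defect. Their case rests on two results, a consistency theorem (their Theorem 3.1) and a theorem on the accuracy of a new approximation (their Theorem 4.1). Our purpose is to prove both more simply, with no loss of strength.

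The observations are

$$y_{ij}=\mu_i+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r,$$

where the $\epsilon_{ij}$ are independent $N(0,1)$ variables. We compare $M_1:\mu=0$ with $M_2:\mu\in\mathbb R^p$. Throughout, $r$ is fixed and $p\to\infty$.

The proof of the approximation theorem in BGM has two unrelated halves. Under $M_2$, it moves the center of the approximation, expands to third order on a shrinking window, and estimates three error integrals. Under $M_1$ the mode escapes to infinity, and a different argument gives a weaker conclusion. The observation behind our proof is that the data enter the equation for the mode only through an additive constant. Subtracting that equation from its value at the mode removes the constant, and we never need to know where the mode lies or which model is true.

Later work has mainly changed the setting. Chakrabarti and Ghosh (2006) treat exponential families with both $p$ and $r$ growing. Maruyama (2009) and Moreno, Girón and Casella (2010) allow an unknown variance and use other priors. Peña and Berger (2017) return to the present example with data-dependent priors and quote the consistency theorem from BGM. The original proofs are the simplest earlier ones that we know of.

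Section 2 defines the Bayes factor and its approximation. The two theorems are stated in Sections 3 and 4, with the same numbers as in BGM. Section 5 compares the arguments with earlier ones, and Section 6 contains the proofs, which use no result from BGM.

## 2 The Bayes Factor and Its Laplace Approximation

Under $M_2$, take the prior $\mu\mid t\sim N_p(0,t^{-1}I)$, where $t$ has a probability density $g$ on $(0,\infty)$ that does not depend on $p$. The group means $\bar y_i$ are sufficient. They are independent $N(0,1/r)$ under $M_1$, and independent $N(0,1/r+1/t)$ under the prior given $t$. With

$$c_p=\frac1p\sum_{i=1}^p\bar y_i^2,\qquad x=x(t)=\frac r{t+r}\in(0,1),$$

the ratio of the second density to the first is

$$R_p(t)=(1-x)^{p/2}e^{prc_px/2}. \tag{1}$$

The Bayes factor of $M_2$ to $M_1$ is therefore

$$BF_{21}=\int_0^\infty R_p(t)g(t)\,dt. \tag{2}$$

The multivariate Cauchy prior of Zellner and Siow (1980) corresponds to $g(t)=(2\pi t)^{-1/2}e^{-t/2}$. We write $BF^c_{21}$ for its Bayes factor. For this $g$ and $p\ge2$, let

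$$\ell(t)=\log\{R_p(t)g(t)\},\qquad t_0=\operatorname{argmax}_t\ell(t),\qquad \sigma=\{-\ell''(t_0)\}^{-1/2}.$$

It is shown in Section 6.1 that $t_0$ and $\sigma$ are well defined. The approximation in equation (15) of BGM is

$$BF^{HDc}_{21}=\sqrt{2\pi}\,\sigma\,e^{\ell(t_0)}. \tag{3}$$

Both (2) and (3) depend on the data only through $c_p$.

## 3 Consistency of the Bayes Factors

**Theorem 3.1** *Let $g$ be any fixed probability density on $(0,\infty)$. Under $M_1$, $BF_{21}\to0$ almost surely. Under $M_2$, $BF_{21}\to\infty$ almost surely, provided that*

$$\tau^2=\liminf_{p\to\infty}\frac1p\sum_{i=1}^p\mu_i^2\in(0,\infty]$$

*and that $g$ gives positive mass to $(1/\tau^2,\infty)$. In particular, if $g$ has support $(0,\infty)$, the Bayes factor is consistent under $M_1$ and under every alternative with $\tau^2>0$.*

The last sentence is the theorem of BGM. The proof is in Section 6.2.

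Their extension to an exchangeable sequence $(\mu_i)$, independent of the errors, follows by conditioning on that sequence. Indeed, the strong law for exchangeable variables gives $\tau^2=E(\mu_1^2\mid\mathcal A_\infty)$, where $\mathcal A_\infty$ is the symmetric $\sigma$-field. For fully supported $g$, it is thus enough that this variable be almost surely positive.

## 4 Accuracy of the Approximation as $p\to\infty$

**Theorem 4.1** *For the multivariate Cauchy prior,*

$$\sup_{c_p\ge0}\,\bigl|\log BF^c_{21}-\log BF^{HDc}_{21}\bigr|\longrightarrow0. \tag{4}$$

*In particular, the error is $o(1)$ under $M_2$. Under $M_1$ it is also $o(1)$ and, almost surely,*

$$\log BF^c_{21}-\log BF^{HDc}_{21}=o(1)\,\log BF^{HDc}_{21}. \tag{5}$$

BGM obtain the error $o(1)$ under $M_2$, assuming $c_p>1/r+\varepsilon$, and obtain (5) under $M_1$. Theorem 4.1 is proved in Section 6.1.

Their argument also passes through a closed form of the approximation, their equation (17), on which their criterion GBIC is based. Our proof does not need this form, but we recover it in Section 6.3.

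**Corollary 4.2** *Fix $\varepsilon>0$ and put $t_1=(c_p-1/r)^{-1}$. Uniformly over $c_p\ge1/r+\varepsilon$,*

$$\log BF^c_{21}=\frac p2\{rc_p-1-\log(rc_p)\}-\frac{\log p}2+\frac{\log(2c_p^2t_1^3)-t_1}2+o(1). \tag{6}$$

*The same holds with $t_0$ in place of $t_1$.*

## 5 Discussion

The proof of Theorem 4.1 uses one exact formula for $\ell'$ and two inequalities that can be read from it. These replace the change of center, the third derivatives, the three error integrals and the separate analysis under $M_1$. The uniformity in (4) agrees with Table 1 of BGM. There, with $p=50$ and $r=2$, the error is below $0.12$ at every tabulated value of $c_p$, including those that favor $M_1$.

For Theorem 3.1, BGM first prove a lemma on the almost sure behavior of $c_p$, using the strong law, Gaussian tail bounds and the Borel–Cantelli lemma. A single Gaussian integral makes that lemma unnecessary. Under $M_1$, completing a square replaces their division of the range of integration.

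Several ingredients are borrowed. The representation (1)–(2) is that of BGM. Liang et al. (2008) noted, for regression with unknown variance, that the mode under the Zellner–Siow prior solves a cubic, and used this for computation. Rescaling and applying dominated convergence is a classical way to carry out Laplace's method; see Patin (1989) for Stirling's formula. Bounding a marginal likelihood from below by Fubini's theorem and Fatou's lemma goes back to Schwartz (1965). The martingale property of Bayes factors under a simple null is also well known; see Shafer et al. (2011). What we add is the use of the factorization (7) below to obtain a dominating function free of the data, together with the two short estimates in Section 6.2.

## 6 Proofs

### 6.1 Convergence of the Error

**Proof of Theorem 4.1.** For (4), it suffices to show that $BF^c_{21}/BF^{HDc}_{21}\to1$ along an arbitrary sequence of numbers $c_p\ge0$. Put $m=\{(p-1)r^2\}^{1/3}$, and take $p$ so large that $m\ge\max(r,64)$. Differentiation gives

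$$-2\ell'(t)=1-\frac{p-1}t+\frac p{t+r}+\frac{pr^2c_p}{(t+r)^2}=\frac{t^2+(2r+1)t-m^3/t+b}{(t+r)^2},$$

where $b=r^2+2r+pr(rc_p-1)$. For every $p\ge2$, the last numerator increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$. Its only zero is therefore the unique maximizer $t_0$ of $\ell$. Subtracting from the numerator its value at $t_0$ eliminates $b$ and yields

$$-\ell'(t)=(t-t_0)K(t),\qquad 2K(t)=\frac1{t+r}+\frac{t_0+r+1}{(t+r)^2}+\frac{m^3}{t_0\,t\,(t+r)^2}. \tag{7}$$

In particular, $\sigma^{-2}=K(t_0)>0$.

Each term of $K$ is decreasing in $t$, and becomes increasing when multiplied by $t^3$. Hence

$$K(t)/K(t_0)\ \text{ lies between }\ 1\ \text{ and }\ (t_0/t)^3. \tag{8}$$

Keeping only the first and third terms and using $r\le m$, we also have

$$t^2K(t)\ge\frac{t^3+m^3}{2(t+m)^2}\ge\frac{\max(t,m)}8\ge\frac m8\qquad\text{for }t\ge t_0. \tag{9}$$

Now write $t=t_0+\sigma z$ and $H(z)=\ell(t_0)-\ell(t)\ge0$, with $H(z)=\infty$ when $t\le0$. By (2), (3) and (7),

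$$\frac{BF^c_{21}}{BF^{HDc}_{21}}=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty e^{-H(z)}dz,\qquad H'(z)=z\,\frac{K(t)}{K(t_0)}\quad(t>0).$$

*Limit.* Taking $t=t_0$ in (9) gives $(\sigma/t_0)^2\le8/m\to0$. So, uniformly for bounded $z$, we have $t/t_0\to1$ and, by (8), $H'(z)\to z$. Since $H(0)=0$, it follows that $H(z)\to z^2/2$ for every $z$.

*Domination.* By (8) and (9), respectively,

$$zH'(z)=z^2\frac{K(t)}{K(t_0)}=(t-t_0)^2K(t)\ge\begin{cases}z^2/8&\text{if }0<t\le2t_0,\\ m/32&\text{if }t\ge2t_0.\end{cases}$$

Thus $zH'(z)\ge2$ whenever $|z|\ge4$ and $t>0$. Integrating outward from $\pm4$ gives $H(z)\ge2\log(|z|/4)$ there. Consequently $e^{-H(z)}\le\min(1,16/z^2)$ for all $z$.

Dominated convergence gives $\int e^{-H(z)}dz\to\sqrt{2\pi}$, which proves (4). Under $M_1$, Theorem 3.1 (proved independently below) and (4) show that $\log BF^{HDc}_{21}\to-\infty$ almost surely, and (5) follows. $\square$

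### 6.2 Consistency

**Proof of Theorem 3.1.**

*Case I: $M_1$ holds.* Since $prc_p\sim\chi^2_p$, the variable $Z_p=\sqrt p\,(rc_p-1)$ has mean $0$ and variance $2$. By (1) and the inequality $\log(1-x)\le-x-x^2/2$,

$$\log R_p(t)\le\frac{Z_p\sqrt p\,x}2-\frac{px^2}4\le\frac{Z_p^2}2-\frac{px^2}8.$$

Therefore

$$BF_{21}\le e^{Z_p^2/2}\int_0^\infty e^{-px(t)^2/8}g(t)\,dt.$$

The first factor is bounded in probability, and the integral tends to zero by dominated convergence. So $BF_{21}\to0$ in probability, which is what BGM prove. Moreover, $BF_{21}$ is a nonnegative martingale in $p$, being a mixture of products of independent likelihood ratios of mean one. It therefore converges almost surely, necessarily to $0$.

*Case II: $M_2$ holds.* If $W\sim N(\theta,1)$, then $Ee^{-xW^2/2}=(1+x)^{-1/2}e^{-x\theta^2/(2+2x)}$. Applying this to each $\sqrt r\,\bar y_i$ gives

$$E\frac1{R_p(t)}=(1-x^2)^{-p/2}\exp\Bigl\{-\frac{rx}{2(1+x)}\sum_{i=1}^p\mu_i^2\Bigr\}\le\exp\Bigl\{-\frac{prx}{2(1+x)}\Bigl(\frac1p\sum_{i=1}^p\mu_i^2-\frac1t\Bigr)\Bigr\},$$

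because $-\log(1-x^2)\le x^2/(1-x^2)=rx/\{(1+x)t\}$.

For each $t>1/\tau^2$ this bound is summable in $p$. Hence $\sum_p1/R_p(t)<\infty$, and so $R_p(t)\to\infty$, almost surely. By Fubini's theorem, almost surely $R_p(t)\to\infty$ for almost every $t>1/\tau^2$. These $t$ have positive mass under $g$, so Fatou's lemma in (2) gives $BF_{21}\to\infty$. $\square$

### 6.3 The Closed Form of the Approximation

**Proof of Corollary 4.2.** All estimates are uniform over $c_p\ge1/r+\varepsilon$. The equation $\ell'(t_0)=0$ rearranges to

$$1-\frac{t_0}{t_1}=\frac{(t_0+1)(t_0+r)^2}{pr^2}.$$

Hence $t_0<t_1\le1/\varepsilon$, and then $t_1/t_0=1+O(1/p)$. By (7) and the identity $t_1+r=rc_pt_1$,

$$\frac{t_0^2}{\sigma^2}=\frac{(p-1)r^2+O(1)}{2(t_0+r)^2}\sim\frac p{2c_p^2t_1^2}\le\frac p2.$$

Since $K$ is decreasing, (7) also gives

$$0\le\ell(t_0)-\ell(t_1)\le\frac{t_0^2}{2\sigma^2}\Bigl(\frac{t_1}{t_0}-1\Bigr)^2=O(1/p).$$

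By (3) and (4), therefore,

$$\log BF^c_{21}=\ell(t_1)+\tfrac12\log(4\pi c_p^2t_1^4/p)+o(1).$$

Substituting $1-x(t_1)=1/(rc_p)$ in (1) yields (6). Replacing $t_1$ by $t_0$ changes the right side of (6) by $O(1/p)$. $\square$
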